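# A Short Proof that Ideal Environments Exist in Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a single optimal policy can reveal about a reward function when the learner controls the transitions. Kleine Büning, George and Dimitrakakis (2022) proved that every reward function has an environment in which one optimal response determines it up to positive affine transformations. We give an elementary proof of this theorem. The normalised rewards are used directly as probabilities, so that optimality of the response becomes a comparison of two vectors, which is resolved by adding up their entries. The proof needs no auxiliary lemma, no orthogonal basis and no Bellman equation. One construction covers all reward functions, including the constant ones.

## 1 Introduction

An agent that assists a human often has to infer the human's goals from their behaviour. Inverse Reinforcement Learning (IRL) treats this as the search for a reward function under which the observed policy is optimal. In a fixed environment, many different reward functions usually qualify. A learner that shares the environment with the human, however, can change the choices that the human faces.

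Kleine Büning et al. (2022, Theorem 2) showed that enough control removes all avoidable ambiguity. If the learner can induce arbitrary transitions, then some commitment has an optimal response that is explained only by positive affine transformations of the true reward function $r^*$.

In this paper, we derive their theorem from the following observation. If $r^*$ is a probability vector and the entries of $r$ sum to $\sigma$, then the element-wise inequality $r \preceq \sigma r^*$ forces $r=\sigma r^*$, because both sides have the same sum. We write down an environment in which the expert's choices express exactly this inequality, together with $\sigma\ge 0$.

**Outline and Contribution.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theorem, illustrates the construction and explains the scope of the statement. Section 5 compares the two proofs. Our contribution is the new proof, which is given in full in Appendix A.1 and relies on no other result.

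## 2 Related Work

The theorem concerns (a) the rewards that are consistent with a policy and (b) the design of informative environments. We discuss these in turn.

**Inverse Reinforcement Learning.** Ng and Russell (2000) describe the rewards consistent with an optimal policy $\pi$ by linear inequalities involving $(I-\gamma\mathcal P_\pi)^{-1}$. We do not need this description, since optimality in our environment can be checked one time step at a time. Cao et al. (2021) and Rolland et al. (2022) identify rewards from entropy-regularised experts observed under several dynamics or discount factors. In contrast, we observe one deterministic policy in one environment.

**Environment Design.** The closest work is the original proof by Kleine Büning et al. (2022, Appendix A.3), which is the only earlier proof of the theorem that we know. They describe the affine transformations of $r^*$ by half-spaces built from an orthogonal basis, and then realise the normal vectors as Ng–Russell constraints. We keep two of their ideas. First, the expert always plays an action that moves to a uniformly random state. Second, inequalities whose sum is an equality must all be tight, a standard device in the theory of positive linear dependence (Davis, 1954). What is new is the alternative action, anchored at a worst state, and the resulting system $\sigma\ge0$, $r\preceq\sigma r^*$, which replaces the geometric argument.

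Earlier, Amin and Singh (2016) let an experimenter choose arbitrary dynamics and offer gambles between a best and a worst state, as in von Neumann–Morgenstern utility theory. This approximates the reward in logarithmically many experiments. Reading normalised rewards as probabilities, normalising constant rewards to zero and duplicating surplus actions all appear in their work. Brown et al. (2021) verify value alignment using two designed environments. More recently, Kleine Buening et al. (2024) and Villin et al. (2026) select environments adaptively in order to learn from trajectories. These works use several environments, whereas the theorem asks for an exact characterisation in a single one.

## 3 Setting

We adopt the model of Kleine Büning et al. (2022). A learner $\mathcal A_1$ and an expert $\mathcal A_2$ act on a finite state space $\mathcal S$ of size $N$, with finite action spaces $A_1, A_2$ and transition function $\mathcal P:\mathcal S\times A_1\times A_2\to\Delta(\mathcal S)$. They share a reward function $r^*:\mathcal S\to\mathbb R$ and a discount factor $\gamma$. We take $0<\gamma<1$ and $|A_2|\ge2$. Remark 2 addresses the degenerate cases.

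**Interaction.** The learner first announces a policy $\pi^1$. The expert then chooses a policy $\pi^2$ in the single-agent Markov decision process (MDP) with transitions
$$\mathcal P_{\pi^1}(s'\mid s,b)=\mathbb E_{a\sim\pi^1(\cdot\mid s)}\big[\mathcal P(s'\mid s,a,b)\big].$$
The learner observes $\pi^2$ in full.

**Preliminaries.** A policy is *optimal* for a reward function $r$ if it maximises $\sum_{t\ge0}\gamma^t\,\mathbb E[r(s_t)]$ from every initial state. We identify reward functions with vectors in $\mathbb R^N$ and write $\preceq$ for element-wise inequality. As in the original paper, the positive affine transformations of $r$ include those with scale zero:
$$\operatorname{Aff}(r)=\{\lambda_1 r+\lambda_2\mathbf 1:\lambda_1\ge0,\ \lambda_2\in\mathbb R\}.$$

## 4 Learning from One Optimal Response

Here we state the theorem and describe why it holds. The proofs for this section are in Appendix A.

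### 4.1 Ideal Environments

**Definition 1.** A reward function $r$ is *feasible* under $(\pi^1,\pi^2)$ if $\pi^2$ is optimal for $r$ under the transitions $\mathcal P_{\pi^1}$. We write $\mathcal R((\pi^1,\pi^2))$ for the set of feasible reward functions.

An optimal response can never rule out a member of $\operatorname{Aff}(r^*)$. The theorem says that it can rule out everything else.

**Theorem 1 (Kleine Büning et al., 2022, Theorem 2).** *Suppose that (A) $\mathcal A_2$ responds optimally, and (B) every $\mathcal T:\mathcal S\times A_2\to\Delta(\mathcal S)$ equals $\mathcal P_{\pi^1}$ for some $\pi^1$. Then some policy $\pi^1$ has a deterministic optimal response $\pi^2$ with $\mathcal R((\pi^1,\pi^2))=\operatorname{Aff}(r^*)$.*

*Proof Sketch.* Shift all rewards to vanish at a worst state $z$ of $r^*$, and scale $r^*$ to sum to one unless it is zero. In each state, the expert prefers a uniformly random move to one alternative. In $z$, the alternative is to stay, and declining it reveals that $\sigma=\sum_s r(s)$ is non-negative. In $s\neq z$, the alternative gains $r(s)/N$ and loses $\sigma r^*(s)/N$, and declining it reveals that $r(s)\le\sigma r^*(s)$. Summing over the states gives $r=\sigma r^*$. ∎

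As an example, let $\mathcal S=\{z,x,y\}$ and $r^*=(0,\frac13,\frac23)$. For rewards with $r(z)=0$, the construction gives the following constraints, whose solutions are the non-negative multiples of $r^*$.

| State | Alternative to $(\frac13,\frac13,\frac13)$ | Declining it reveals |
|---|---|---|
| $z$ | $(1,0,0)$ | $0\le r(x)+r(y)$ |
| $x$ | $(\frac29,\frac59,\frac29)$ | $2r(x)\le r(y)$ |
| $y$ | $(\frac49,\frac19,\frac49)$ | $r(y)\le 2r(x)$ |

**Remark 1.** Assumption (B) is only used to implement one transition function. The proof therefore also gives the single-agent form of the theorem: every $r^*$ admits an MDP with an optimal policy whose feasible set is $\operatorname{Aff}(r^*)$.

### 4.2 Scope of the Statement

We now explain why Theorem 1 has the full strength of the original result. Nothing in this subsection is needed for its proof.

**Remark 2.** The conditions $\gamma>0$ and $|A_2|\ge2$ are implicit in the original theorem. If either fails, every reward function is feasible, so the conclusion is false for $N\ge2$. One could instead define feasibility at $\gamma=0$ through the Ng–Russell inequalities. For the constant response $b_1$, these read $\mathcal P_{\pi^1,b}\,r\preceq\mathcal P_{\pi^1,b_1}r$ for all $b$, where $\mathcal P_{\pi^1,b}$ is the transition matrix of action $b$. These are exactly the inequalities that our proof solves, so it covers that reading too.

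In both the original environment and ours, the expert has several optimal responses when $N\ge2$, and the theorem concerns one of them. For $N\ge3$, no environment makes it true for all of them.

**Proposition 1.** *If $N\ge3$, then every policy $\pi^1$ has an optimal response $\pi^2$ with $\mathcal R((\pi^1,\pi^2))\ne\operatorname{Aff}(r^*)$.*

## 5 Discussion and Future Work

We proved the existence of ideal environments by computing one expectation and taking one sum. The steps of the original argument are replaced as follows.

| Original proof | This proof |
|---|---|
| Ng–Russell characterisation and an identity for $(I-\gamma\mathcal P)^{-1}$ | Comparison of expected next rewards |
| Half-space lemma, proved with an orthogonal basis | Summing $r\preceq\sigma r^*$ |
| Orthogonal projection to exclude negative multiples of $r^*$ | The option of staying in $z$ |
| Rescaling normal vectors to obtain a stochastic matrix | Transitions defined by a sampling rule |
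| A second construction for constant $r^*$ | The same construction with $r^*=0$ |

Since the comparison holds at each time step, the proof also applies unchanged to undiscounted finite horizons with at least one transition.

As in the original work, the environment depends on $r^*$, so the theorem is an existence result and does not by itself give a learning algorithm. Both constructions also use transitions between all pairs of states. It would be interesting to know which reward functions have an ideal environment when transitions must follow a given sparse graph.

## References

Amin, K. and Singh, S. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569, 2016.

Brown, D. S., Schneider, J., Dragan, A., and Niekum, S. Value alignment verification. *ICML*, 2021. arXiv:2012.01557.

Cao, H., Cohen, S. N., and Szpruch, Ł. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021. arXiv:2106.03498.

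Davis, C. Theory of positive linear dependence. *American Journal of Mathematics*, 76:733–746, 1954.

Kleine Büning, T., George, A.-M., and Dimitrakakis, C. Interactive inverse reinforcement learning for cooperative games. *ICML*, PMLR 162:2393–2413, 2022. arXiv:2111.04698.

Kleine Buening, T., Villin, V., and Dimitrakakis, C. Environment design for inverse reinforcement learning. *ICML*, 2024. arXiv:2210.14972.

Ng, A. Y. and Russell, S. Algorithms for inverse reinforcement learning. *ICML*, 2000.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Rolland, P., Viano, L., Schürhoff, N., Nikolov, B., and Cevher, V. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022. arXiv:2209.10974.

Villin, V., Freihaut, T., Schlaginhaufen, A., Dimitrakakis, C., Kamgarpour, M., and Ramponi, G. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

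## A Proofs for Section 4

### A.1 Proof of Theorem 1

**Theorem 1.** *Suppose that (A) $\mathcal A_2$ responds optimally, and (B) every $\mathcal T:\mathcal S\times A_2\to\Delta(\mathcal S)$ equals $\mathcal P_{\pi^1}$ for some $\pi^1$. Then some policy $\pi^1$ has a deterministic optimal response $\pi^2$ with $\mathcal R((\pi^1,\pi^2))=\operatorname{Aff}(r^*)$.*

*Proof.* Let $z$ be a state minimising $r^*$. Adding a constant to $r^*$, or multiplying it by a positive number, changes neither its optimal policies nor $\operatorname{Aff}(r^*)$. We may thus assume that $r^*(z)=0$ and that $r^*$ is either a probability vector or zero.

**The environment.** Fix $b_1\in A_2$. At each step, draw a fresh state $u$ uniformly from $\mathcal S$. Action $b_1$ always moves to $u$. Every other action behaves as follows.

- In state $z$, it stays in $z$.
- In a state $s\ne z$, it stays in $s$ if $u=z$. If $u\neq z$, it moves to $z$ with probability $r^*(s)$ and to $u$ otherwise.

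By (B), some $\pi^1$ induces these transitions. Let $\pi^2$ always play $b_1$.

**The feasible set.** Both $\mathcal R((\pi^1,\pi^2))$ and $\operatorname{Aff}(r^*)$ are invariant under adding constants, so it suffices to consider rewards $r$ with $r(z)=0$. Write $\sigma=\sum_s r(s)$. After action $b$ in state $s$, the expected reward of the next state is
$$
\begin{cases}
\sigma/N & \text{if } b=b_1,\\[2pt]
0 & \text{if } b\ne b_1,\ s=z,\\[2pt]
\big(r(s)+(1-r^*(s))\,\sigma\big)/N & \text{if } b\ne b_1,\ s\ne z.
\end{cases}\tag{1}
$$
Thus $\pi^2$ earns $\sigma/N$ in expectation at every time $t\ge1$. If no value in (1) exceeds $\sigma/N$, then no policy earns more at any time, and $\pi^2$ is optimal. If the value for some pair $(s,b)$ exceeds $\sigma/N$, consider the policy that plays $b$ in $s$ and $b_1$ elsewhere. Started in $s$, it earns more than $\pi^2$ at time $1$ and no less at any other time, so $\pi^2$ is not optimal. Hence $r$ is feasible if and only if
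$$
\sigma\ge0\qquad\text{and}\qquad r\preceq\sigma r^*,\tag{2}
$$
where the second condition is trivial in state $z$.

**Solving (2).** If (2) holds, then $\sigma r^*-r$ has non-negative entries whose sum is $\sigma\big(\sum_s r^*(s)-1\big)\le0$. Therefore $r=\sigma r^*\in\operatorname{Aff}(r^*)$.

Conversely, if $r\in\operatorname{Aff}(r^*)$, then $r(z)=0$ gives $r=\lambda r^*$ with $\lambda\ge0$. Either $\sigma=\lambda$ or $r=r^*=0$, and in both cases (2) holds.

So $\mathcal R((\pi^1,\pi^2))=\operatorname{Aff}(r^*)$. In particular, $r^*$ is feasible, which means that $\pi^2$ is an optimal response. ∎

### A.2 Proof of Proposition 1

**Proposition 1.** *If $N\ge3$, then every policy $\pi^1$ has an optimal response $\pi^2$ with $\mathcal R((\pi^1,\pi^2))\ne\operatorname{Aff}(r^*)$.*

*Proof.* Every finite discounted MDP has a deterministic stationary policy that is optimal from all states (Puterman, 1994, Chapter 6). The finitely many sets $\mathcal R((\pi^1,\pi^2))$ with $\pi^2:\mathcal S\to A_2$ therefore cover $\mathbb R^N$. Each is closed, since it is defined by weak linear inequalities in $r$. Those with empty interior are nowhere dense, so the union of the others is dense. This union is also closed, and hence contains $r^*$.

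Some optimal response thus has a feasible set with non-empty interior. That set cannot equal $\operatorname{Aff}(r^*)$, which lies in a subspace of dimension at most $2<N$. ∎
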